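\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\GLR}{\Gamma_{\mathsf{LR}}}
\newcommand{\GD}{\Gamma_{\Delta}}
\newcommand{\xL}{x_{\mathsf{L}}}
\newcommand{\xR}{x_{\mathsf{R}}}

\title{Minimization of a non-convex quadratic function with logarithmic barriers in a trust-region along a single Newton path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neuenhofen showed that a non-convex quadratic function with logarithmic barriers for a box and for an $\ell_\infty$-trust-region can be minimized in $\mathcal{O}(n^{3.5}L)$ operations, provided that half of the box barrier makes the quadratic function convex. His proof has three phases and rests on the theory of self-concordant functions.

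We give a short proof from first principles. It uses one loop of full Newton steps, started at a point that is known in closed form. The analysis comes down to a matrix inequality and an exact formula for the gradient after a step.

The resulting iteration bound is explicit. It depends neither on the bounds of the box, nor on the width of the domain, nor on the weight of the box barrier.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

The data are a symmetric matrix $Q\in\R^{n\times n}$, vectors $c,\xL,\xR\in\R^n$, a radius $\Delta>0$, and weights $\tau\geq\pi>0$. The weights are called $\tau_F,\pi_F$ in \cite{Neuenhofen}. Put
\begin{align*}
q(x)&:=\tfrac12\,x\T Qx+c\T x\,,\\
\GLR(x)&:=-\sum_{j=1}^n\big(\log(x_j-x_{\mathsf{L},j})+\log(x_{\mathsf{R},j}-x_j)\big)\,,\\
\GD(x)&:=-\sum_{j=1}^n\big(\log(\Delta+x_j)+\log(\Delta-x_j)\big)\,.
\end{align*}
The problem is
\begin{equation}
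\min_{x\in\Omega}\quad\Phi(x):=q(x)+\tau\,\GLR(x)+\pi\,\GD(x)\,,\tag{\textsf{NCQPBTR}}
\end{equation}
where $\Omega$ is the product of the intervals $(\ell_j,u_j)$ with
\[
\ell_j:=\max\{x_{\mathsf{L},j},-\Delta\}\,,\qquad u_j:=\min\{x_{\mathsf{R},j},\Delta\}\,.
\]
Throughout we assume the two conditions of \cite{Neuenhofen}:
\begin{enumerate}
\item The width $\delta:=\min_j(u_j-\ell_j)$ is positive.
\item The function $\psi:=q+\frac{\tau}{2}\,\GLR$ is convex on $\Omega$.
\end{enumerate}

The main result of that paper \cite[Section~3.4]{Neuenhofen} is that a point $\hat x\in\Omega$ with $\Phi(\hat x)-\min\Phi\leq\tol$ can be found with $\mathcal{O}(\sqrt n\,L)$ Newton steps and $\mathcal{O}(n^{3.5}L)$ operations, where
\begin{align*}
L:={}&1+\log(1+\|Q\|_2)+\log(1+\|c\|_2)+\log(1+\|\xL\|_2)+\log(1+\|\xR\|_2)\\
&+\log(1+\Delta+1/\Delta)+\log n-\log\pi+\log(1-\log\tol)+\log(1-\log\delta)\,.
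\end{align*}
We prove this result, with a different algorithm, as Theorem~\ref{thm:main}.

\subsection{Interpretation of the result}

As in \cite{Neuenhofen}, we count exact operations on real numbers: arithmetic, comparisons and square roots. We read $L$ for $\pi,\tol,\delta\leq1$, since outside this range it can be negative or undefined. The explicit bound in Theorem~\ref{thm:main} holds for all positive values.

Two features of $L$ deserve attention. The tolerance enters through a double logarithm, and $\tau$ does not enter at all. The estimate that \cite{Neuenhofen} applies in its third phase (Theorem~2.4 there) contains $\log(\tau/\pi)$, so that argument, as written, needs an additional term $\log(1+\tau)$ in $L$. We obtain the bound without this term.

\subsection{Motivation of a new proof}

\paragraph{In the original proof,} which is the only one we know of, a damped Newton method first approximates the analytic center. A second phase lowers the weights of both barriers, and a third lowers the weight of $\GD$ alone. Each phase needs a self-concordant objective and a sufficiently accurate initial guess. The convergence of Newton's method and of path-following is imported from the theory of self-concordance \cite{NN,Boyd}. The same theory underlies Zhang's recent method for another non-convex polynomial, namely a cubic on its region of convexity \cite{Zhang}.

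\paragraph{In linear and convex quadratic programming,} direct analyses are classical. Short-step path-following goes back to Renegar \cite{Renegar}. Roos and Vial \cite{RoosVial} gave an elementary proof for linear programs, in which a Newton step squares a scaled residual. Primal barrier methods for convex quadratic programs are analyzed in \cite{GoldfarbLiu,AHRT}. Weighted barriers are used in \cite{MAR} to pass a path through a prescribed point. For box constraints, \cite{NB,WuBraatz} start from the center of the box by letting the barrier dominate the objective. All these works have convex objectives.

\paragraph{New approach.} We leave $\Phi$ as it is, add one auxiliary barrier for $\Omega$, and drive its weight to zero. Progress is measured by the gradient, with each component multiplied by the distance to the boundary. This measure involves no Hessian, so the Hessians at different points or parameters never have to be compared.

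The idea of spending half of the barrier on the negative curvature of $q$ is Neuenhofen's. Lemma~\ref{lem:newton} adapts the Roos--Vial type of argument, and Lemma~\ref{lem:gap} uses a standard integration, cf.\ \cite[Section~4.1]{Nesterov}. Our contribution is the single path with its closed-form start, and the observation that this elementary analysis tolerates an indefinite $Q$. No cited result is used in the proofs.

\section{Preliminaries}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $x\in\Omega$ let
\[
s_j(x):=\min\{x_j-\ell_j\,,\,u_j-x_j\}\,,\qquad S(x):=\operatorname{diag}\big(s_1(x),\dots,s_n(x)\big)\,.
\]
The auxiliary barrier is
\[
B(x):=-\sum_{j=1}^n\big(\alpha_j\log(x_j-\ell_j)+\beta_j\log(u_j-x_j)\big)\,,\qquad\alpha_j,\beta_j\in[1,2]\,.
\]
Its weights are chosen in Section~\ref{sec:start}, and the present section is valid for every choice. For $\mu\geq\pi$ we define an objective and its \emph{residual},
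\[
F_\mu:=\Phi+(\mu-\pi)B\,,\qquad r_\mu(x):=\|S(x)\nabla F_\mu(x)\|\,.
\]
In particular, $F_\pi=\Phi$.

The function $F_\mu-q$ is a sum of terms $-w\log|x_j-p|$, each with a weight $w\geq0$ and a \emph{pole} $p\notin(\ell_j,u_j)$. Every pole of coordinate $j$ therefore satisfies
\begin{equation}
|x_j-p|\geq s_j(x)\qquad\text{for all }x\in\Omega\,.\label{eqn:pole}
\end{equation}
We write $\sum_{(w,p)}$ for a sum over the terms of one coordinate $j$. Then
\[
\nabla^2F_\mu(x)=Q+D\,,\qquad D\text{ diagonal}\,,\qquad D_{jj}=\sum_{(w,p)}\frac{w}{(x_j-p)^2}\,.
\]

\subsection{Tools for bounding derivatives}

The first lemma is the only place where the convexity of $\psi$ and the inequality $\tau\geq\pi$ are used.

\begin{lem}\label{lem:bounds}
Let $x\in\Omega$, $\mu\geq\pi$ and $S:=S(x)$. Then
\begin{equation}
\nabla^2F_\mu(x)\ \succeq\ \tfrac12D\ \succeq\ \tfrac{\mu}{2}S^{-2}\,.\label{eqn:hess}
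\end{equation}
Moreover, with $R:=\sqrt n\,\Delta^2\|Q\|_F+\Delta\|c\|$,
\begin{equation}
\|S\nabla q(x)\|\leq R\,,\qquad\|S\nabla\GD(x)\|\leq\sqrt n\,,\qquad\|S\nabla B(x)\|\leq2\sqrt n\,.\label{eqn:grad}
\end{equation}
\end{lem}

\begin{proof}
The matrix $Q+\frac12D$ is the Hessian of the convex function $\psi+\frac{\pi}{2}\GD+\frac{\mu-\pi}{2}B$, so it is positive semi-definite. This is the first inequality in \eqref{eqn:hess}. The endpoint of $(\ell_j,u_j)$ nearest to $x_j$ is a pole of weight at least $\min\{\tau,\pi\}=\pi$ in $\Phi$, and of weight at least $\mu-\pi$ in $(\mu-\pi)B$. Thus $D_{jj}\geq\mu/s_j(x)^2$, which is the second inequality.

The bound for $q$ follows from $s_j(x)\leq\Delta$ and $\|x\|\leq\sqrt n\,\Delta$. By \eqref{eqn:pole}, the $j$th partial derivative of $\GD$ is a difference of two numbers in $[0,1/s_j(x)]$, and that of $B$ is a difference of two numbers in $[0,2/s_j(x)]$. This gives the other two bounds.
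\end{proof}

\subsection{Tools for minimization}

By \eqref{eqn:hess}, the Hessian of $F_\mu$ is positive definite. We show that a Newton step squares the residual, and that the residual bounds the optimality gap.

\begin{lem}[Newton step]\label{lem:newton}
Let $x\in\Omega$ and $\mu\geq\pi$ satisfy $r:=r_\mu(x)<\mu/2$. Then the point $x^+:=x-\nabla^2F_\mu(x)^{-1}\nabla F_\mu(x)$ lies in $\Omega$, and
\[
r_\mu(x^+)\leq4r^2/\mu\,.
\]
\end{lem}

\begin{proof}
Put $h:=x^+-x$ and $S:=S(x)$. From \eqref{eqn:hess} and the Cauchy--Schwarz inequality,
\[
\mu\|S^{-1}h\|^2\leq h\T Dh\leq2\,h\T\nabla^2F_\mu(x)h=-2\,\nabla F_\mu(x)\T h\leq2r\,\|S^{-1}h\|\,.
\]
Hence $\|S^{-1}h\|\leq2r/\mu<1$ and $h\T Dh\leq4r^2/\mu$. The former gives $|h_j|<s_j(x)$ for all $j$, so $x^+\in\Omega$.

By the definition of $h$,
\[
\nabla F_\mu(x^+)=\nabla F_\mu(x^+)-\nabla F_\mu(x)-\nabla^2F_\mu(x)h\,.
\]
The quadratic function $q$ cancels from the right-hand side. What remains in coordinate $j$ is
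\begin{align*}
\partial_jF_\mu(x^+)&=\sum_{(w,p)}\left(-\frac{w}{x_j^+-p}+\frac{w}{x_j-p}-\frac{w\,h_j}{(x_j-p)^2}\right)\\
&=-\sum_{(w,p)}\frac{w\,h_j^2}{(x_j-p)^2\,(x_j^+-p)}\,.
\end{align*}
Applying \eqref{eqn:pole} at $x^+$ yields $s_j(x^+)\,|\partial_jF_\mu(x^+)|\leq D_{jj}h_j^2$. Since the Euclidean norm is at most the $\ell_1$-norm, we conclude $r_\mu(x^+)\leq h\T Dh\leq4r^2/\mu$.
\end{proof}

\begin{lem}[Optimality gap]\label{lem:gap}
If $x\in\Omega$ and $r:=r_\pi(x)\leq\pi/4$, then $\Phi(x)-\min\Phi\leq r$.
\end{lem}

\begin{proof}
The function $\Phi$ tends to $+\infty$ at the boundary of the bounded set $\Omega$, so it has a minimizer $x^\star$, and $\nabla\Phi(x^\star)=0$. Put $h:=x^\star-x$ and $\rho:=\|S(x)^{-1}h\|$. Then $|h_j|\leq\rho\,s_j(x)$, and so $s_j(x+\lambda h)\leq(1+\lambda\rho)\,s_j(x)$ for $\lambda\in[0,1]$. With \eqref{eqn:hess} for $\mu=\pi$ we find
\begin{align*}
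r\rho\ \geq\ -\nabla\Phi(x)\T h&=\int_0^1h\T\nabla^2\Phi(x+\lambda h)\,h\,d\lambda\\
&\geq\frac{\pi}{2}\int_0^1\frac{\rho^2\,d\lambda}{(1+\lambda\rho)^2}=\frac{\pi}{2}\cdot\frac{\rho^2}{1+\rho}\,.
\end{align*}
If $\rho>1$, this would give $r>\pi/4$. Thus $\rho\leq1$, and the convexity of $\Phi$ yields $\Phi(x)-\Phi(x^\star)\leq-\nabla\Phi(x)\T h\leq r$.
\end{proof}

\section{The method}

The method lowers $\mu$ from $\mu_0$ to $\pi$ at a rate $\theta$, where
\[
\mu_0:=8\,(R+\pi\sqrt n)\,,\qquad\theta:=\frac{1}{33\sqrt n}\,.
\]
All along, it maintains the invariant
\begin{equation}
x\in\Omega\qquad\text{and}\qquad r_\mu(x)\leq\mu/8\,.\label{eqn:inv}
\end{equation}
We first establish the invariant and then show that each step preserves it. The last subsection states the algorithm and counts its steps.

\subsection{Starting point}\label{sec:start}

We choose the initial point and the weights of $B$ together, so that the gradient of $B$ cancels that of the box barrier.

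\begin{lem}\label{lem:start}
In $\mathcal{O}(n^2)$ operations one can compute weights $\alpha_j,\beta_j\in[1,2]$ and a point $x^0$ such that \eqref{eqn:inv} holds for $x=x^0$ and $\mu=\mu_0$.
\end{lem}

\begin{proof}
Computing $t:=\mu_0-\pi>0$ takes $\mathcal{O}(n^2)$ operations. It suffices to achieve $\tau\nabla\GLR(x^0)+t\nabla B(x^0)=0$ with $x^0\in\Omega$. Indeed, then $\nabla F_{\mu_0}(x^0)=\nabla q(x^0)+\pi\nabla\GD(x^0)$, and \eqref{eqn:grad} gives $r_{\mu_0}(x^0)\leq R+\pi\sqrt n=\mu_0/8$.

The coordinates decouple. Fix $j$, drop it from the notation, and put $a:=x_{\mathsf{L},j}$ and $b:=x_{\mathsf{R},j}$, so that $a\leq\ell<u\leq b$. We need $\xi=x^0_j\in(\ell,u)$ and $\alpha,\beta\in[1,2]$ with
\begin{equation}
\frac{\tau}{b-\xi}+\frac{t\beta}{u-\xi}=\frac{\tau}{\xi-a}+\frac{t\alpha}{\xi-\ell}\,.\label{eqn:balance}
\end{equation}
Let $z:=(\ell+u)/2$. Reflecting the axis and swapping $\alpha,\beta$ exchanges the two sides of \eqref{eqn:balance}, so we may assume $z-a\leq b-z$. With $\kappa:=(z-a)/(z-\ell)$, consider
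\begin{equation}
\frac{\tau}{b-\xi}+\frac{t}{u-\xi}=\frac{\tau+t\kappa}{\xi-a}\,.\label{eqn:quadratic}
\end{equation}
At $\xi=z$ the right-hand side equals $\tau/(z-a)+t/(u-z)$, which is at least the left-hand side. As $\xi\nearrow u$, only the left-hand side tends to infinity. Hence there is a solution $\xi\in[z,u)$. Clearing denominators turns \eqref{eqn:quadratic} into a quadratic equation with leading coefficient $2\tau+t+t\kappa\neq0$, so $\xi$ is found in $\mathcal{O}(1)$ operations.

Now \eqref{eqn:quadratic} becomes \eqref{eqn:balance} when we set
\[
\beta:=1\,,\qquad\alpha:=\kappa\,\frac{\xi-\ell}{\xi-a}=\frac{z-a}{\xi-a}\cdot\frac{\xi-\ell}{z-\ell}\,.
\]
The first factor on the right is at most $1$ and the second is at most $2$, so $\alpha\leq2$. The function $y\mapsto(y-\ell)/(y-a)$ is non-decreasing on $(\ell,u)$ and equals $1/\kappa$ at $z$, so $\alpha\geq1$.
\end{proof}

\noindent
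Remark: This lemma serves only to keep $\tau$ out of the bound. If a term $\log(1+\tau)$ is acceptable, one can take unit weights, the midpoint of $\Omega$, and $\mu_0=8(R+(\tau+\pi)\sqrt n)$. This works because $\nabla B$ vanishes at the midpoint, and $\GLR$ obeys the same bound in \eqref{eqn:grad} as $\GD$.

\subsection{Path-following}

\begin{lem}\label{lem:path}
Let $x$ and $\mu\geq\pi$ satisfy \eqref{eqn:inv}. Then so do the Newton point $x^+$ of Lemma~\ref{lem:newton} and $\mu^+:=\max\{\pi\,,\,\mu/(1+\theta)\}$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:newton} gives $x^+\in\Omega$ and $r_\mu(x^+)\leq\mu/16$. We have $F_{\mu^+}=F_\mu-(\mu-\mu^+)B$ and $\mu^+\leq\mu\leq(1+\theta)\mu^+$. Using \eqref{eqn:grad} and $\theta\leq1/33$, we obtain
\[
r_{\mu^+}(x^+)\leq\frac{\mu}{16}+2\sqrt n\,(\mu-\mu^+)\leq\Big(\frac{1+\theta}{16}+\frac{2}{33}\Big)\mu^+\leq\frac{\mu^+}{8}\,.\qedhere
\]
\end{proof}

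\subsection{Algorithm and complexity in summary}

\begin{algorithm}[h]
\caption{Single-path Newton method}\label{algo:main}
\begin{algorithmic}[1]
\Procedure{Solver}{$Q,c,\xL,\xR,\Delta,\tau,\pi,\tol$}
\State $\mu:=\mu_0$; compute $x:=x^0$ and the weights of $B$ by Lemma~\ref{lem:start}
\While{$\mu>\pi$ \textbf{or} $r_\pi(x)>\tol$}
\State $x:=x-\nabla^2F_\mu(x)^{-1}\nabla F_\mu(x)$
\State $\mu:=\max\{\pi\,,\,\mu/(1+\theta)\}$
\EndWhile
\State \Return $\hat x:=x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Assume conditions 1 and 2, and let $\tol>0$. Algorithm~\ref{algo:main} returns a point $\hat x\in\Omega$ with $\Phi(\hat x)-\min\Phi\leq\tol$ after at most
\begin{equation}
\Big\lceil34\sqrt n\,\log\Big(8\sqrt n+\frac{8R}{\pi}\Big)\Big\rceil+\Big\lceil\log_2\log_2\Big(2+\frac{\pi}{\tol}\Big)\Big\rceil\label{eqn:count}
\end{equation}
Newton steps, where $R=\sqrt n\,\Delta^2\|Q\|_F+\Delta\|c\|$. In particular, for $\pi,\tol,\delta\leq1$ it takes $\mathcal{O}(\sqrt n\,L)$ Newton steps and $\mathcal{O}(n^{3.5}L)$ operations.
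\end{thm}

\begin{proof}
\emph{Accuracy.} By Lemmas~\ref{lem:start} and~\ref{lem:path}, the invariant \eqref{eqn:inv} holds whenever the loop condition is tested. On exit we have $\mu=\pi$ and $r_\pi(\hat x)\leq\min\{\tol,\pi/8\}$, so Lemma~\ref{lem:gap} gives the claimed accuracy.

\emph{Number of steps.} Since $\log(1+\theta)\geq\theta/(1+\theta)\geq1/(34\sqrt n)$, the parameter reaches $\pi$ within $\lceil34\sqrt n\log(\mu_0/\pi)\rceil$ steps. This is the first term of \eqref{eqn:count}. At that moment $\eta:=4r_\pi(x)/\pi$ is at most $1/2$. By Lemma~\ref{lem:newton}, every further step replaces $\eta$ by at most $\eta^2$. After $m$ further steps we thus have $r_\pi(x)\leq\pi\,2^{-2^m}$. This is at most $\tol$ once $m$ equals the second term of \eqref{eqn:count}.

\emph{Number of operations.} Let $\pi,\tol,\delta\leq1$, so that every summand of $L$ is non-negative. From $\|Q\|_F\leq\sqrt n\,\|Q\|_2$ we get
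\[
\sqrt n+\frac{R}{\pi}\leq\frac{n}{\pi}\,(1+\Delta)^2\,(1+\|Q\|_2)\,(1+\|c\|)\,.
\]
Hence the first term of \eqref{eqn:count} is in $\mathcal{O}(\sqrt n\,L)$. The second term is at most $\lceil\log_2\log_2(3/\tol)\rceil$, which is in $\mathcal{O}(L)$. The start costs $\mathcal{O}(n^2)$ operations. Each step costs $\mathcal{O}(n^3)$, by a Cholesky factorization of the positive definite matrix $Q+D$.
\end{proof}

\section{Outlook}

The possible indefiniteness of $Q$ cost us only the factor $\frac12$ in \eqref{eqn:hess}. Apart from that inequality and the size of $\mu_0$, the matrix $Q$ played no role, because it cancels from the gradient after a Newton step. The bound \eqref{eqn:count} also shows that a thin domain, distant box bounds, a small radius or a large weight $\tau$ do not increase the worst-case number of steps.

Algorithm~\ref{algo:main} is still a short-step method, analyzed in exact arithmetic. We have not studied rounding errors, and the question of a practical long-step or primal-dual variant, raised in \cite{Neuenhofen}, is not addressed here.

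\begin{thebibliography}{99}

\bibitem{AHRT}
K.~M. Anstreicher, D.~den Hertog, C.~Roos, and T.~Terlaky.
A long-step barrier method for convex quadratic programming.
\emph{Algorithmica}, 10:365--382, 1993.

\bibitem{Boyd}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{GoldfarbLiu}
D.~Goldfarb and S.~Liu.
An $O(n^3L)$ primal interior point algorithm for convex quadratic programming.
\emph{Mathematical Programming}, 49:325--340, 1991.

\bibitem{MAR}
R.~D.~C. Monteiro, I.~Adler, and M.~G.~C. Resende.
A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension.
\emph{Mathematics of Operations Research}, 15:191--214, 1990.

\bibitem{Nesterov}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NN}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

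\bibitem{Neuenhofen}
M.~Neuenhofen.
Weakly polynomial efficient minimization of a non-convex quadratic function with logarithmic barriers in a trust-region.
arXiv:1806.06936, 2018.

\bibitem{NB}
M.~Neuenhofen and S.~Bellavia.
Stable interior-point method for convex quadratic programming with strict error bounds.
arXiv:1711.01418, 2017.

\bibitem{Renegar}
J.~Renegar.
A polynomial-time algorithm, based on Newton's method, for linear programming.
\emph{Mathematical Programming}, 40:59--93, 1988.

\bibitem{RoosVial}
C.~Roos and J.-Ph. Vial.
A polynomial method of approximate centers for linear programming.
\emph{Mathematical Programming}, 54:295--305, 1992.

\bibitem{WuBraatz}
L.~Wu and R.~D. Braatz.
A direct optimization algorithm for input-constrained MPC.
arXiv:2306.15079, 2023.

\bibitem{Zhang}
J.~Zhang.
Interior point methods for local cubic minimization.
arXiv:2612.10586, 2026.

\end{thebibliography}

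\end{document}
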